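# Constant Step Sizes for Mini-Batch Spectral Optimizers: The Total-Curvature Rule Fails by a Factor of the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

On a strongly convex matrix quadratic with Hessian $H$, steepest descent in the spectral norm (PolarGrad) converges at every constant step size below $2/\operatorname{tr}(H)$. We ask whether this total-curvature rule survives when each step sees a different mini-batch. All batches share one minimizer, so gradient descent keeps its deterministic rule. For spectral updates, the answer depends on the gain.

(i) Every update with a bounded gain keeps its rule as well.

(ii) For PolarGrad on batches of rank at most $r$ and total curvature at most $\Lambda$, the exact threshold is $2/(r\Lambda)$. Above it, there is a finite least-squares problem on which uniform sampling of the batches diverges exponentially, almost surely and from almost every initialization. This happens even though one matrix of trace at most $\Lambda$ dominates all the batch Hessians.

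(iii) For steepest descent in the Schatten-$p$ norm, we find the exact threshold under arbitrary batch orders. It is smaller than the deterministic one by a factor of order $r^{(1-2/p)^2}$.

## 1. Introduction

Muon [2] moves a weight matrix along an approximate polar factor of its gradient or momentum. Multiplying the polar factor by the nuclear norm of the gradient gives steepest descent in the spectral norm [3, 4], also called PolarGrad [5]. Steepest descent in the Schatten-$p$ norms interpolates between this method and gradient descent (GD) [13].

Jawanpuria, Garai, and Mishra [1] sort such spectral updates by their gain and their length. On a quadratic with a fixed Hessian, they find two convergent regimes. With a bounded gain, the step size is limited by the largest curvature $\lambda_{\max}(H)$. For PolarGrad, whose gain is unbounded, it is limited by the total curvature $\operatorname{tr}(H)$. A comparison of norms would only give the constant $r\lambda_{\max}(H)$, where $r$ is the rank of the gradient. The trace can be almost $r$ times smaller, and this gap underlies a leading explanation of why spectral updates help [6].

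These thresholds concern a single Hessian, whereas in training the Hessian changes with the batch. For GD this is harmless when the batches share a minimizer: a step size that is safe for each batch is safe for all of them together [9, 10]. To our knowledge, the corresponding question for the two regimes of [1] has not been studied.

In this work, we show that the regimes behave in opposite ways. Our contributions are the following.

- **Bounded gain.** The deterministic step-size condition gives linear convergence at every batch size (Theorem 1). For PolarGrad, the same argument gives linear convergence when $\alpha r\lambda_{\max}<2$.
- **Nuclear scaling.** The factor $r$ cannot be reduced at all, even when the total curvature is arbitrarily close to the largest curvature (Theorem 2). This is our main result. The total-curvature rule returns when the batch Hessians are close in the relative sense (Proposition 3).
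- **Schatten norms.** For every $p>2$, stability under arbitrary batch orders holds exactly when no single step increases the Frobenius error. This yields the exponent $(1-2/p)^2$ (Theorem 4).

All proofs are in the appendix.

## 2. Problem Setting and Spectral Updates

Let $G=U\Sigma V^\top$ be a thin SVD with positive singular values $\sigma_i$, and let $\operatorname{msign}(G)=UV^\top$. We write $\|\cdot\|_{\mathrm F}$, $\|\cdot\|_*$, and $\|\cdot\|_p$ for the Frobenius, nuclear, and Schatten-$p$ norms, and $|\cdot|$ for the Euclidean norm of a vector. The inner product is $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\operatorname{tr}_r$ is the sum of the $r$ largest eigenvalues.

**Objective.** A *batch* is a positive semidefinite matrix $H\in\mathbb R^{d\times d}$, with the loss
$$f_H(X)=\tfrac12\operatorname{tr}\big((X-X_\star)^\top H(X-X_\star)\big),\qquad X\in\mathbb R^{d\times n}.$$
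The minimizer $X_\star$ is common to all batches. This is multi-output least squares with consistent targets. A batch of $r$ examples, stored as the columns of $A$, has $H=AA^\top/r$, and every $H\succeq0$ of rank at most $r$ arises in this way.

**Spectral updates.** Following [1], a spectral update is $\Phi(G)=U\operatorname{diag}(g_i)V^\top$, where the $g_i>0$ depend only on the singular values and $\Phi(0)=0$. Its *gains* are the ratios $g_i/\sigma_i$. PolarGrad is $\Phi(G)=\|G\|_*\operatorname{msign}(G)$. With batch $H_t$ at time $t$, the error $E_t=X_t-X_\star$ obeys
$$E_{t+1}=E_t-\alpha\,\Phi(H_tE_t).\tag{1}$$

**The preconditioner on the right.** The gains can be applied on the side opposite to the Hessian:
$$\Phi(G)=GR,\qquad R=V\operatorname{diag}(g_i/\sigma_i)V^\top\succeq0.\tag{2}$$
Therefore $\langle E,\Phi(HE)\rangle=\operatorname{tr}(H\,ERE^\top)\ge0$. No spectral update points away from the minimizer, however biased it is as an estimate of the full-batch update.

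## 3. Step Sizes That Are Safe for All Batches

By (2), the Frobenius error can serve as one Lyapunov function for all batches.

**Theorem 1 (Linear convergence at every batch size).** *Suppose that every batch satisfies $H_t\preceq LI$, and consider either of the following cases.*

*(a) The gains of $\Phi$ lie in $[c,C]\subset(0,\infty)$ whenever $0<\|G\|_{\mathrm F}\le L\|E_0\|_{\mathrm F}$. Put $\Theta=CL$.*

*(b) $\Phi$ is PolarGrad and every gradient has rank at most $r$. Put $c=1$ and $\Theta=rL$.*

*If $\alpha\Theta\le2$, then $\|E_t\|_{\mathrm F}$ is nonincreasing for every order of the batches. If moreover the batches are i.i.d. with $\mathbb EH_t\succeq\mu I$, then*
$$\mathbb E\|E_t\|_{\mathrm F}^2\le\big(1-\alpha c\mu(2-\alpha\Theta)\big)^t\|E_0\|_{\mathrm F}^2.\tag{3}$$

Case (a) has the same step-size condition as the deterministic theorem of [1]. Case (b) does not. If $\operatorname{tr}(H_t)\le\Lambda$, it gives convergence for $\alpha\Lambda<2/r$, while a single Hessian permits $\alpha\Lambda<2$. One might suspect that the Frobenius norm is simply the wrong way to measure a method designed for the spectral norm. The next section shows that the loss is real.

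## 4. Divergence under Nuclear Scaling

**Theorem 2 (Exact threshold for PolarGrad).** *Let $2\le r\le\min\{n,d-1\}$ and $\alpha\Lambda>2/r$. There are a finite list of batches, a matrix $\bar H$, and a constant $\gamma>0$ with the following properties.*

*(a) The batches have rank at most $r$ and a positive definite sum. Each satisfies $H\preceq\bar H$, and $\operatorname{tr}(\bar H)\le\Lambda$.*

*(b) If the $H_t$ are drawn independently and uniformly from the list, then for Lebesgue-almost every $E_0$, PolarGrad satisfies*
$$\liminf_{t\to\infty}\tfrac1t\log\|E_t\|_{\mathrm F}\ge\gamma\qquad\text{almost surely.}$$

Together with Theorem 1, this identifies the threshold $2/(r\Lambda)$. For $2/r<\alpha\Lambda<2$, PolarGrad minimizes the full objective, and it minimizes each batch taken alone [1], yet it diverges when the batches are sampled. The step size $1/\Lambda$ suggested by the descent lemma already fails for batches of three examples in dimension four. A null set must be excluded, because from a rank-one error PolarGrad coincides with stochastic GD.

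**Mechanism.** Take a unit error that has rank $r$ but is close to rank one. Apply a rank-$r$ batch with curvature $a/\alpha$ along the leading direction of the error and negligible curvature elsewhere. The polar factor gives full weight to the negligible directions, so the singular values change approximately as
$$(1,0,\dots,0)\longmapsto(|1-a|,a,\dots,a).$$
The squared Frobenius norm becomes $1-2a+ra^2$, which exceeds one exactly when $a>2/r$.

With one Hessian, the new error lies in flat directions and does no harm. We show, however, that suitable rank-two batches move squared norm from one singular value to another with almost no loss. They gather the error back into rank one, and the cycle repeats. The main work is to obtain this behavior from random sampling, which has no access to the iterate.

The effect is invisible in the diagonal model of [1]. If $E_0$ and all $H_t$ are diagonal, each entry that moves steps toward zero by at most $\alpha\operatorname{tr}(H_t)$ times the largest absolute entry. The largest absolute entry therefore cannot grow when $\alpha\operatorname{tr}(H_t)\le1$, whatever the rank. The effect also disappears when the batches nearly agree.

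**Proposition 3 (Nearly constant curvature).** *Let $H_\circ\succ0$, $r=\min\{d,n\}$, and $\varepsilon\ge0$. Suppose that $H_t\preceq LI$ and $(1-\varepsilon)H_t\preceq H_\circ\preceq(1+\varepsilon)H_t$ for all $t$. Then PolarGrad converges linearly, in every batch order, if*
$$\alpha\Big(\sqrt{\operatorname{tr}_r(H_\circ)}+\varepsilon\sqrt{rL}\Big)^2<2.$$

At $\varepsilon=0$ this is the exact deterministic threshold of [1]. The tolerated perturbation does not depend on the smallest curvature.

## 5. Steepest Descent in Schatten Norms

For $2<p\le\infty$, let $1/p+1/q=1$ and $\theta=1-2/p$. Steepest descent in the Schatten-$p$ norm is
$$\Phi_p(G)=\|G\|_q^{2-q}\,U\Sigma^{q-1}V^\top,$$
and $\Phi_\infty$ is PolarGrad. Its gains are at least one and are unbounded. When $\operatorname{rank}H\le n$, the smoothness constant of $f_H$ in this norm is $\|H\|_{1/\theta}$, so the threshold for one Hessian is $2/\|H\|_{1/\theta}$ [7]. Define
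$$\Gamma_{r,p}=\sup\left\{\frac{\sum_i\xi_i^{1-\theta}}{\big(\sum_i\xi_i^{1/(1+\theta)}\big)^{1+\theta}}\ :\ \xi\in(0,1)^r,\ \sum_i\xi_i=1\right\}.\tag{4}$$

**Theorem 4 (Exact threshold under arbitrary orders).** *Let $2\le r\le\min\{n,d-1\}$, and let $\mathcal H$ be the set of batches with rank at most $r$ and $\|H\|_{1/\theta}\le\Lambda$. Then $\Gamma_{r,\infty}=r$ and*
$$\tfrac14\,r^{(1-2/p)^2}\le\Gamma_{r,p}\le r^{(1-2/p)^2}.$$
*Moreover, the following hold for $\Phi_p$ with batches in $\mathcal H$.*

*(a) If $\alpha\Lambda\Gamma_{r,p}\le2$, the conclusions of Theorem 1 hold with $c=1$ and $\Theta=\Lambda\Gamma_{r,p}$.*

*(b) If $\alpha\Lambda\Gamma_{r,p}>2$, there are a finite subset of $\mathcal H$ and a nonempty open set of initializations, each of which diverges exponentially under some order of these batches.*

*(c) For $p=\infty$, part (b) remains true for the update $\langle G,O_k\rangle O_k$ when $k$ is large enough. Here $O_k$ results from $k$ Newton–Schulz stages $Z\mapsto(3Z-ZZ^\top Z)/2$ started at $G/\|G\|_{\mathrm F}$.*

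The update $\Phi_p$ is continuous for finite $p$, so the failure does not come from the discontinuity of the polar map. Nor is the loss in general the factor $r^{1-2/p}$ given by norm equivalence. For $p=4$, it is of order $r^{1/4}$ rather than $r^{1/2}$.

## 6. Conclusion

The largest-curvature rule for bounded gains survives a change of batch. The total-curvature rule for PolarGrad does not: in the worst case it is too large by exactly the rank of the batches.

Our lower bounds are worst-case statements, and we have not estimated the exponent $\gamma$. Theorem 2 samples from a fixed list of batches. The threshold for batches assembled from independently drawn examples remains open. So do the effect of momentum, and random sampling for finite $p$ or finite Newton–Schulz depth.

## References

[1] P. Jawanpuria, B. Garai, B. Mishra. Constant step sizes for Muon-type spectral optimizers on strongly convex quadratics. arXiv:2610.27747, 2026.

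[2] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

[3] D. Carlson, V. Cevher, L. Carin. Stochastic spectral descent for restricted Boltzmann machines. AISTATS, 2015.

[4] J. Bernstein, L. Newhouse. Old optimizer, new norm: An anthology. arXiv:2409.20325, 2024.

[5] T. T.-K. Lau, Q. Long, W. Su. PolarGrad: A class of matrix-gradient optimizers from a unifying preconditioning perspective. arXiv:2505.21799, 2025.

[6] D. Davis, D. Drusvyatskiy. When do spectral gradient updates help in deep learning? arXiv:2512.04299, 2025.

[7] R. Islamov, M. Crawshaw, J. Cohen, R. Gower. Non-Euclidean gradient descent operates at the edge of stability. arXiv:2603.05002, 2026.

[8] E. Shulgin, S. Laing, A. Orvieto, P. Richtárik. A quadratic lens on Muon's polar update: Benefits, pitfalls, and the role of Newton–Schulz. arXiv:2610.30280, 2026.

[9] D. Needell, N. Srebro, R. Ward. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. Mathematical Programming, 2016.

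[10] S. Ma, R. Bassily, M. Belkin. The power of interpolation. ICML, 2018.

[11] S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.

[12] E. Paquette, N. Marshall, L. Benigni, G. Wang, A. Agarwala, C. Paquette. Phases of Muon: When Muon eclipses SignSGD. arXiv:2605.09552, 2026.

[13] T. Pethick. When to use what Schatten-$p$ norm in deep learning? arXiv:2606.15268, 2026.

[14] W. Shen et al. On the convergence analysis of Muon. arXiv:2505.23737, 2025.

[15] D. Liberzon. *Switching in Systems and Control*. Birkhäuser, 2003.

[16] E. Kopecká, V. Müller. A product of three projections. Studia Mathematica, 2014.

[17] J.-P. Aubin. *Viability Theory*. Birkhäuser, 1991.

---

**Organization of the appendix.** Appendix A discusses earlier work. Appendix B proves Theorem 1 and Proposition 3. Appendix C proves Theorem 2, and Appendix D proves Theorem 4.

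## A. Relation to prior results

**A single Hessian.** The trace threshold is from [1]. Islamov et al. [7] obtain the analogous deterministic threshold for an arbitrary norm. Davis and Drusvyatskiy [6] compare spectral descent at the step size $1/\operatorname{tr}(H)$ with GD. Shulgin et al. [8] write the polar step as a preconditioned gradient step, and show that it is slow near rank-deficient iterates because tiny singular values receive full weight. Our amplifying batches use the same feature.

**Stochastic spectral methods.** The stochastic guarantees in [5, 14] assume a bounded gradient variance. Here the noise is proportional to the error, so that assumption excludes the instability we study. Paquette et al. [12] analyze stochastic spectral updates in a high-dimensional model with random data, whereas our thresholds are over all data at finite size. A curvature bound by one matrix $\bar H$ acting on the left appears in [8, 14]. Theorem 2 shows that imposing this bound on every batch does not make the step size $1/\operatorname{tr}(\bar H)$ safe.

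**Interpolation and sign methods.** Given (2), the proof of Theorem 1 is the standard argument for stochastic GD under interpolation [9, 10]. Coordinatewise sign descent can fail on consistent least squares at every step size [11]. By (2), spectral updates do not have this defect, so their failure requires a different mechanism.

**Borrowed tools.** Common quadratic Lyapunov functions, and instability caused by switching between stable systems, are classical [15]. Turning a vector through many small projections at almost no cost in length is also an old device; see, for example, [16]. Our transfer batches implement it with a polar step. The null-preimage argument in Lemma 7 follows the pattern of the nonconvergence proof in [1].

## B. Proofs of the convergence results

For $B\succ0$, write $\|E\|_B^2=\langle E,BE\rangle$.

**Lemma 5 (Alignment).** *If $BH+HB\succeq2H^2$ and $G=HE$, then every spectral update satisfies $\langle BE,\Phi(G)\rangle\ge\langle G,\Phi(G)\rangle$.*

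*Proof.* By (2), and since $ERE^\top\succeq0$,
$$\langle BE,\Phi(G)\rangle=\tfrac12\operatorname{tr}\big((BH+HB)ERE^\top\big)\ge\operatorname{tr}(H^2ERE^\top)=\langle G,\Phi(G)\rangle.\qquad\square$$

*Proof of Theorem 1.* Drop the time index and assume inductively that $\|E\|_{\mathrm F}\le\|E_0\|_{\mathrm F}$, so that the gain bounds apply. In case (a), $\|\Phi\|_{\mathrm F}^2=\sum g_i^2\le C\langle G,\Phi\rangle$. In case (b), $\|\Phi\|_{\mathrm F}^2\le r\|G\|_*^2=r\langle G,\Phi\rangle$. Lemma 5 with $B=LI$ gives, in both cases,
$$\|\Phi\|_{\mathrm F}^2\le\Theta\langle E,\Phi\rangle.\tag{5}$$
Since $R\succeq cVV^\top$ and $HEVV^\top=HE$, we also have $\langle E,\Phi\rangle\ge c\langle E,HE\rangle$. Therefore
$$\|E-\alpha\Phi\|_{\mathrm F}^2\le\|E\|_{\mathrm F}^2-\alpha c(2-\alpha\Theta)\langle E,HE\rangle.$$
This closes the induction, and conditional expectation gives (3). $\square$

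*Proof of Proposition 3.* Put $T=\operatorname{tr}_r(H_\circ)$ and $s=\varepsilon\sqrt{rL/T}$. If $\varepsilon=0$, take $B=H_\circ$. Otherwise put $u=\min\{s,1\}$ and
$$B=(1+u)H_\circ+(\varepsilon^2L/u)I.$$
For a batch $H$, the difference $D=H_\circ-H$ equals $H^{1/2}\Delta H^{1/2}$ with $\Delta^2\preceq\varepsilon^2I$. Hence $D^2\preceq\varepsilon^2LH$, and for every vector $v$,
$$v^\top(BH+HB-2H^2)v\ge2u|Hv|^2-2(1+u)|Hv||Dv|+\tfrac2u|Dv|^2\ge0.$$
Also $\operatorname{tr}_r(B)=(1+u+s^2/u)T\le(1+s)^2T$.

For PolarGrad, $\|\Phi\|_B^2=\|G\|_*^2\operatorname{tr}(U^\top BU)\le\|G\|_*^2\operatorname{tr}_r(B)$. Lemma 5 now yields
$$\|E_{t+1}\|_B^2\le\|E_t\|_B^2-\alpha\big(2-\alpha(1+s)^2T\big)\|H_tE_t\|_*^2.$$
Since $H_t\succeq H_\circ/(1+\varepsilon)$, the decrease is at least a fixed multiple of $\|E_t\|_B^2$. $\square$

## C. Proof of the divergence theorem

Replacing every batch $H$ by $\alpha H$, we may assume that $\alpha=1$ and $\Lambda>2/r$. All batches in the construction have the form
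$$H=WDW^\top,\qquad D=\operatorname{diag}(\lambda,\eta,\dots,\eta),$$
where $W$ has orthonormal columns $w_1,\dots,w_k$, with $k\le r$, and $\lambda,\eta>0$. Put $x_l=E^\top w_l\in\mathbb R^n$. If $W^\top E$ has rank $k$, write $DW^\top E=SO$ with $S\succ0$ and $OO^\top=I_k$. The PolarGrad step is then
$$T_H(E)=E-\operatorname{tr}(S)\,WO.\tag{6}$$

We call $E'$ a *limit step* from $E$ if
$$E'=E-\lambda|x_1|\sum_{l=1}^kw_lo_l^\top$$
for some orthonormal $o_1,\dots,o_k\in\mathbb R^n$ such that
$$x_1=|x_1|o_1,\qquad x_l\in\operatorname{span}(o_1,\dots,o_k),\qquad\langle x_l,o_l\rangle\ge0\quad\text{for all }l.\tag{7}$$
A limit step need not be unique. Every estimate below holds for all choices.

**Lemma 6 (Limit steps).** *Fix $W$ and $\lambda$. Let $\eta_m\to0$ and $E^{(m)}\to E$, where each $W^\top E^{(m)}$ has rank $k$. Then a subsequence of the corresponding steps (6) converges to a limit step from $E$.*

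*Proof.* Pass to a subsequence along which the rows $o_l$ of $O$ converge. Before the limit, $x_l$ lies in their span and $S_{lj}=D_{ll}\langle x_l,o_j\rangle$. Positivity of $S$ gives $\langle x_l,o_l\rangle>0$. Symmetry gives $\lambda\langle x_1,o_j\rangle=\eta_m\langle x_j,o_1\rangle\to0$ for $j\ge2$. Hence (7) holds in the limit, and $\operatorname{tr}(S)\to\lambda|x_1|$. $\square$

**Lemma 7 (Nondegeneracy).** *Suppose that $\operatorname{tr}(D)\ne1$.*

*(a) The preimage of a Lebesgue-null set under the PolarGrad step $T_H$ is null.*

*(b) On the set where $W^\top E$ has rank $k$, the ratio $\|W^\top T_H(E)\|_{\mathrm F}/\|W^\top E\|_{\mathrm F}$ is bounded above and away from zero.*

*Proof.* The step fixes $(I-WW^\top)E$ and sends $DW^\top E=SO$ to $ZO$, where $Z=S-\operatorname{tr}(S)D$. Since $\operatorname{tr}(D)\ne1$, the linear map $S\mapsto Z$ is invertible on symmetric matrices. As $\|SO\|_{\mathrm F}=\|S\|_{\mathrm F}$ and $\|ZO\|_{\mathrm F}=\|Z\|_{\mathrm F}$, this proves (b).

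For (a), the pairs $(S,O)$ are smooth coordinates on the $k\times n$ matrices of rank $k$. Consider the map $(Z,O)\mapsto ZO$, between manifolds of equal dimension. A tangent vector at $O$ has the form $\Omega O+C$, with $\Omega$ skew and $CO^\top=0$. If $\dot ZO+Z(\Omega O+C)=0$ for a symmetric $\dot Z$, then $ZC=0$ and $Z\Omega+\Omega Z=0$.

Outside the zero set of the nonzero polynomial $\det(Z\otimes I+I\otimes Z)$, these equations force $C$, $\Omega$, and $\dot Z$ to vanish. So $T_H$ is a local diffeomorphism on an open set of full measure. Covering this set by countably many neighborhoods on which $T_H$ is a diffeomorphism proves (a). $\square$

### The batches

Fix $a\in(2/r,\Lambda)$ with $a\ne1$, and $\nu\in(0,1/10]$ with $a+d\nu\le\Lambda$. Until the last paragraph of the proof, let $d=r+1$, with basis $e_0,\dots,e_r$. Write $z=E^\top e_0$ and $y_i=E^\top e_i$, and let $Y$ be the matrix with rows $y_1,\dots,y_r$. Primes denote values after one step.

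Choose unit vectors $u_1,\dots,u_r$ that form a basis of $\operatorname{span}(e_1,\dots,e_r)$ and are so close to $e_1$ that $au_ju_j^\top\preceq ae_1e_1^\top+\frac\nu2I$. We use three kinds of batches, with parameters $\delta\in(0,1/2]$ and $\eta\in(0,\nu/2]$ to be fixed.

- **Amplifying batches**, one for each $j\le r$. Here $k=r$, $\lambda=a$, $w_1=u_j$, and $w_1,\dots,w_r$ is an orthonormal basis of $\operatorname{span}(e_1,\dots,e_r)$.
- **Transfer batches**, one for each pair $1\le i<j\le r$. With $v_\pm=(e_i\pm e_j)/\sqrt2$, take $k=2$, $\lambda=\nu$, and
$$w_1=\frac{e_0+\delta v_++\delta^2v_-}{\sqrt{1+\delta^2+\delta^4}},\qquad w_2=\frac{v_+-\delta e_0}{\sqrt{1+\delta^2}}.$$
- **The reset batch** $\nu e_0e_0^\top$. It multiplies $z$ by $1-\nu$ and fixes $Y$.

These batches have a positive definite sum, and each is dominated by $\bar H=ae_1e_1^\top+\nu I$. This gives part (a) of the theorem.

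We call the first two kinds *active*, and we call $E$ *regular* if $W^\top E$ has full row rank for every active batch. Since $n\ge r$, almost every $E$ is regular. Let $|x\wedge y|$ be the area of the parallelogram spanned by $x$ and $y$, and put
$$\omega(Y)=\sum_{i<j}|y_i\wedge y_j|.$$
This quantity vanishes exactly when $Y$ has rank at most one.

### Step 1. Amplifying batches increase the norm near rank one

Let $\|Y\|_{\mathrm F}=1$. A limit step for the $j$-th amplifying batch satisfies
$$\|Y_j'\|_{\mathrm F}^2=1+a(ra-2)|Y^\top u_j|^2-2a|x_1|\sum_{l\ge2}\langle x_l,o_l\rangle.$$
It never gives $Y_j'=0$. Indeed, that would force $(1-a)x_1=0$, hence $x_1=0$ and $Y_j'=Y$.

The tuples $(Y,Y_1',\dots,Y_r')$ form a compact set, on which $F=\frac1r\sum_j\log\|Y_j'\|_{\mathrm F}$ is continuous. If $\omega(Y)=0$, the last term in the display vanishes by (7). Then $F>0$, because $ra>2$ and the $u_j$ form a basis. So $F\ge4\gamma_0$ on $\{\omega=0\}$, for some $\gamma_0>0$. On the compact set $\{F\le3\gamma_0\}$, the function $\omega$ is bounded away from zero. Consequently $F\ge3\gamma_0-C_1\omega$ everywhere, for some $C_1>0$.

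Choose weights $e^{2\gamma_0}\ge b_1>\dots>b_r=1$ and define
$$N(Y)=\Big(\sum_ib_i|y_i|^2\Big)^{1/2}.$$
Since $0\le\log N(Y)-\log\|Y\|_{\mathrm F}\le\gamma_0$ for all $Y\neq0$,
$$\frac1r\sum_j\log\frac{N(Y_j')}{N(Y)}\ge2\gamma_0-C_1\omega(Y).\tag{8}$$

### Step 2. Transfer batches increase $N$ away from rank one

Let $z=0$ and $\|Y\|_{\mathrm F}=1$, and take a limit step for the pair $i<j$. Put $y_\pm=(y_i\pm y_j)/\sqrt2$. Then
$$x_1=\frac{\delta(y_++\delta y_-)}{\sqrt{1+\delta^2+\delta^4}},\qquad x_2=\frac{y_+}{\sqrt{1+\delta^2}}.$$
By (7), both $y_+$ and $y_-$ lie in $\operatorname{span}(o_1,o_2)$, and
$$0\le\langle y_+,o_2\rangle=-\delta\langle y_-,o_2\rangle.$$
Since $y_++\delta y_-$ is a multiple of $o_1$,
$$-|y_++\delta y_-|\,\langle y_-,o_2\rangle=|(y_++\delta y_-)\wedge y_-|=|y_i\wedge y_j|.$$
With $\tau=\nu|x_1|=O(\delta)$, we obtain
$$\tau\langle y_+,o_2\rangle=O(\delta^2),\qquad-\tau\langle y_-,o_2\rangle=\nu\delta|y_i\wedge y_j|+O(\delta^2).$$
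The error terms here and below are uniform in $Y$ and in the limit step.

The step adds $-\tau o_2/\sqrt2+O(\delta^2)$ to each of $y_i$ and $y_j$, and fixes the other rows of $Y$. Hence
$$\begin{aligned}N(Y')^2-N(Y)^2&=-\tau(b_i+b_j)\langle y_+,o_2\rangle-\tau(b_i-b_j)\langle y_-,o_2\rangle+O(\delta^2)\\&=\nu\delta(b_i-b_j)|y_i\wedge y_j|+O(\delta^2).\end{aligned}$$
Averaging over the pairs gives constants $c_2,C_2>0$ such that, for all small $\delta$,
$$\binom r2^{-1}\sum_{i<j}\log\frac{N(Y_{ij}')}{N(Y)}\ge c_2\delta\,\omega(Y)-C_2\delta^2.\tag{9}$$

### Step 3. A mixture increases $N$ whenever $z$ is small

Choose a rational $\rho\in[c_2\delta/(4C_1),\,c_2\delta/(2C_1)]$, with $\delta$ so small that $\rho\le1/2$. A *random active batch* is a uniform amplifying batch with probability $\rho$, and a uniform transfer batch otherwise.

Combine (8) and (9) with these probabilities. The coefficient of $\omega$ is nonnegative, so limit steps from $z=0$ satisfy
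$$\mathbb E\log\frac{N(Y')}{N(Y)}\ge\frac{c_2\gamma_0}{2C_1}\delta-C_2\delta^2=:2\gamma_1.$$
Fix $\delta$ so small that $\gamma_1>0$.

We claim that, for all small $\eta$ and all sufficiently negative $\zeta_0$, the true steps satisfy
$$\mathbb E\log\frac{N(Y')}{N(Y)}\ge\gamma_1\quad\text{at every regular }E\text{ with }\ \zeta:=\log\frac{|z|}{\|Y\|_{\mathrm F}}\le\zeta_0.\tag{10}$$
Otherwise, by homogeneity, there are violations with $\|Y\|_{\mathrm F}=1$, $z\to0$, and $\eta\to0$. Applying Lemma 6 to each of the finitely many active batches gives limit steps that violate the preceding bound.

Fix such an $\eta$, for which in addition no batch has trace one.

### Step 4. Bounds that hold for all $z$

The reset batch will keep $z$ small most of the time, but random sampling also produces excursions to large $\zeta$. We need the following facts about true steps from regular states.

**(F1)** An amplifying step fixes $z$ and changes $\log\|Y\|_{\mathrm F}$ by a bounded amount. This is Lemma 7(b).

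**(F2)** A transfer step satisfies $\|E'-E\|_{\mathrm F}\le\sqrt2(\nu+\eta)\|E\|_{\mathrm F}\le\frac14\|E\|_{\mathrm F}$. In particular, if $\zeta\le0$, then $\|Y'\|_{\mathrm F}\ge\frac12\|Y\|_{\mathrm F}$ and $\zeta'\le\log4$.

**(F3)** If $\zeta\ge\zeta_1:=\log(8/\nu)$, a transfer step satisfies $\|Y'\|_{\mathrm F}\ge\nu|z|/8\ge\|Y\|_{\mathrm F}$ and $|z'|\le2|z|$.

To verify (F3), note that $|x_1|\ge|z|/2$, so $\operatorname{tr}(S)=\|HE\|_*\ge\nu|x_1|\ge\nu|z|/2$. The component of $w_2$ orthogonal to $e_0$ has norm at least $1/2$. Thus (6) gives $\|Y'-Y\|_{\mathrm F}\ge\nu|z|/4$, while $\|Y\|_{\mathrm F}\le\nu|z|/8$. The bound on $|z'|$ follows from (F2).

Let $s=-\log(1-\nu)$, so that a reset lowers $\zeta$ by $s$. Decrease $\zeta_0$ until $\zeta_0\le-s$ and every active step from $\zeta\le\zeta_0$ ends at $\zeta'\le-s$. This is possible by (F1) and (F2), since the bound on $|z'|/\|Y'\|_{\mathrm F}$ implied by (F2) tends to $1/3$ as $\zeta\to-\infty$.

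### Step 5. A potential with positive drift everywhere

Draw a random active batch with a small rational probability $\beta$, and the reset batch otherwise. Put $M=4s/\beta$, with $\beta$ so small that $M>\zeta_1$. Write $[\zeta]_u^v=\min\{\max\{\zeta,u\},v\}$, and define
$$\Psi_0=\log N(Y)+\max\{\zeta-M,0\},\qquad\Psi=\Psi_0-9[\zeta]_{-s}^{\zeta_1}-\sqrt\beta\,[\zeta]_{\zeta_0-s}^{M}.$$
In this step, the constants in $O(\cdot)$ are independent of $\beta$ and of the state. We have
$$\Psi_0=\log\max\{\|Y\|_{\mathrm F},e^{-M}|z|\}+O(1),\tag{11}$$
and the term $9[\zeta]_{-s}^{\zeta_1}$ is $O(1)$. When $\zeta\le M$, a reset fixes $\Psi_0$ and cannot decrease $\Psi$. We bound the expected increment of $\Psi$ at a regular state in four cases.

*Case 1: $\zeta\le\zeta_0$.* An active step stays in $\zeta\le-s$. It therefore changes $\Psi$ by the change of $\log N$, up to $O(\sqrt\beta)$. By (10), the expected increment is at least $\beta(\gamma_1-O(\sqrt\beta))$.

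*Case 2: $\zeta_0<\zeta<0$ or $\zeta_1<\zeta\le M$.* A reset increases $\Psi$ by at least $s\sqrt\beta$. By (F1)–(F3), an active step lowers $\log N$ by at most $O(1)$ and raises $\zeta$ by at most $O(1)$. The expected increment is at least $s\sqrt\beta-O(\beta)$.

*Case 3: $0\le\zeta\le\zeta_1$.* A reset increases $\Psi$ by at least $9s$. An active step lowers $\log\|E\|_{\mathrm F}$ by at most $O(1)$, by (F1) and (F2). By (11), it lowers $\Psi$ by at most $M+\sqrt\beta M+O(1)\le2M+O(1)$. The expected increment is at least $9s-2\beta M-O(\beta)=s-O(\beta)$.

*Case 4: $\zeta>M$.* Here $\Psi_0=\log|z|-M+O(1)$, and both subtracted terms are at their maximum. A reset lowers $\Psi$ by at most $s$, and an amplifying step lowers it by at most $O(1)$. A transfer step has probability at least $\beta/2$ and, by (F3), raises $\Psi$ by at least $M-O(1)$. The expected increment is at least $\beta M/2-s-O(\beta)=s-O(\beta)$.

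Fix $\beta$ so small that all four bounds are positive, and let $\gamma$ be the least of them.

### Step 6. Conclusion

There are countably many finite sequences of batches. By Lemma 7(a), for almost every $E_0$, all of them lead to regular states. Fix such an $E_0$. Then
$$\mathbb E[\Psi(E_{t+1})-\Psi(E_t)\mid H_0,\dots,H_{t-1}]\ge\gamma\qquad\text{for all }t.$$
With $\beta$ fixed, $\Psi-\log\|E\|_{\mathrm F}$ is bounded. By (F1) and (F2), the increments of $\Psi(E_t)$ are bounded too. The strong law for martingales with bounded increments gives $\liminf_t\Psi(E_t)/t\ge\gamma$ almost surely, and the same follows for $\log\|E_t\|_{\mathrm F}$. All probabilities are rational, so repeating batches in the list makes the sampling uniform.

If $d>r+1$, add a batch $\nu e_le_l^\top$ for each additional coordinate. These batches fix the first $r+1$ rows of the error, and the original batches see only those rows. The drift is multiplied by a positive constant, and part (a) still holds. $\square$

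## D. Proof for Schatten norms

Put $s=1/(1+\theta)$.

**Bounds on $\Gamma_{r,p}$.** By concavity, and since $\sum\xi_i^s\ge1$,
$$\sum_i\xi_i^{1-\theta}=\sum_i(\xi_i^s)^{1-\theta^2}\le r^{\theta^2}\Big(\sum_i\xi_i^s\Big)^{1-\theta^2}\le r^{\theta^2}\Big(\sum_i\xi_i^s\Big)^{1+\theta}.$$
For the lower bound, take $\xi_2=\dots=\xi_r=r^{-(1+\theta)}$, so that $\xi_1\ge\xi_2$. The numerator in (4) is at least $r^{\theta^2}$, and the denominator is at most $2^{1+\theta}\le4$. For $\theta=1$, the numerator equals $r$ and the denominator tends to one as $\xi_1\to1$.

**Proof of (a).** It suffices to prove (5). Normalize $\|G\|_q=1$, let $u_i,v_i$ be the singular vectors of $G=HE$, and put $\xi_i=\sigma_i^q$ and $h_i=u_i^\top Hu_i>0$. Then $\|\Phi_p\|_{\mathrm F}^2=\sum\xi_i^{1-\theta}$.

Since $HEv_i=\sigma_iu_i$, the Cauchy–Schwarz inequality for the form $H$ gives
$$\sigma_i^2=(u_i^\top HEv_i)^2\le h_i\,\sigma_i\,u_i^\top Ev_i.$$
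Therefore $\langle E,\Phi_p\rangle\ge\sum\xi_i/h_i$. Convexity of $x\mapsto x^{1/\theta}$ gives $(\sum h_i^{1/\theta})^\theta\le\|H\|_{1/\theta}\le\Lambda$. By Hölder's inequality,
$$\Big(\sum_i\xi_i^s\Big)^{1+\theta}\le\Big(\sum_i\frac{\xi_i}{h_i}\Big)\Big(\sum_ih_i^{1/\theta}\Big)^\theta\le\Lambda\langle E,\Phi_p\rangle.$$
Now (4) gives (5). If $G$ has rank below $r$, pad $\xi$ with entries tending to zero. $\square$

**Proof of (b).** Call a step from $E$ with batch $H\in\mathcal H$ *admissible* if $H$ has rank one or $HE$ has the same rank as $H$. Such a step remains admissible near $E$, and its outcome is continuous there. For rank-one batches this holds because $\Phi_p(HE)=HE$.

Let $\mathcal R(E)$ be the closure of the set reachable from $E$ by finitely many admissible steps. By continuity, $E'\in\mathcal R(E)$ implies $\mathcal R(E')\subseteq\mathcal R(E)$. The construction commutes with scaling and with orthogonal changes of basis on either side.

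*Step 1. Erasing a direction.* Repeating a small multiple of $uu^\top$ shows that $(I-uu^\top)E\in\mathcal R(E)$ for every unit vector $u$.

*Step 2. Lossless transfer.* We claim that if $E$ has rank $r$, then $\mathcal R(E)$ contains a matrix with any prescribed $r$ positive singular values of the same Euclidean norm.

As $d>r$, we may assume that $E$ has orthogonal nonzero rows $y_1,\dots,y_r$ and that all other rows, including row $0$, vanish. Put $v_\pm=(e_1\pm e_2)/\sqrt2$ and $y_\pm=E^\top v_\pm$, and let $\Pi=\operatorname{span}(y_1,y_2)$. Let $\mathcal C$ be the closed set of pairs $(y_+,y_-)\in\Pi^2$ for which the corresponding matrix, with all other rows unchanged, lies in $\mathcal R(E)$.

At a linearly independent pair in $\mathcal C$, fix $\epsilon\ne0$ and $\eta>0$. For small $\nu,\delta>0$, apply the admissible batch
$$H=\nu(ww^\top+\delta\eta\,v_+v_+^\top),\qquad w=e_0+\delta(v_++\epsilon v_-),$$
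and then erase row $0$. As $\delta\to0$, the gradient divided by $\nu\delta$ tends to the rank-two matrix
$$G=e_0(y_++\epsilon y_-)^\top+\eta\,v_+y_+^\top.$$
Write $\Phi_p(G)=GR$ as in (2). The pair stays in $\Pi^2$ and moves by $\alpha\nu\delta\eta\,(-Ry_+,0)+o(\delta)$. So $(-Ry_+,0)$ belongs to the contingent cone of $\mathcal C$, which is closed.

Now let $\eta\to0$. The first right singular vector of $G$ aligns with $y_++\epsilon y_-$. The first gain tends to one, and the second tends to infinity because $q<2$. Hence the direction of $Ry_+$ tends to that of the component of $y_+$ orthogonal to $y_++\epsilon y_-$. As $\epsilon\to0$ from either side, this direction tends to either normal of $y_+$ in $\Pi$. The contingent cone thus contains $(\pm Jy_+,0)$, where $J$ is a quarter turn of $\Pi$.

We use Nagumo's theorem [17] in the following form. Suppose that a locally Lipschitz vector field lies in the contingent cone of a closed set at each point of that set within an open region. Then its trajectories starting in the set stay in the set for as long as they remain in the region.

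It follows that $y_+$ can be rotated within $\mathcal C$, in either direction, as long as it is not parallel to $y_-$. Initially $|y_+|=|y_-|$. So $y_1$ and $y_2$ remain orthogonal, and $m=|y_1|^2+|y_2|^2$ remains constant. Meanwhile $|y_1|^2-|y_2|^2=2\langle y_+,y_-\rangle$ takes every value in $(-m,m)$. Finitely many such transfers, each from a row above its target to a row below its target, prove the claim.

*Step 3. An expanding step.* Choose $\xi$ for which the ratio in (4) exceeds $2/(\alpha\Lambda)$. Define, padded with zeros,
$$H=\operatorname{diag}(\lambda_i),\qquad\lambda_i=\frac{\Lambda\,\xi_i^{1-s}}{(\sum_j\xi_j^s)^\theta},\qquad E_\circ=\operatorname{diag}(\xi_i^{1/q}/\lambda_i).$$
Then $\|H\|_{1/\theta}=\Lambda$, $\|\Phi_p\|_{\mathrm F}^2=\sum\xi_i^{1-\theta}$, and $\langle E_\circ,\Phi_p\rangle=(\sum\xi_i^s)^{1+\theta}/\Lambda$. So this admissible step strictly increases the Frobenius norm. After shrinking $H$ slightly if necessary, its outcome has rank $r$ and the norm still grows by a factor $\varrho>1$.

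*Step 4. Iteration.* Let $\mathcal K$ be the compact set of unit matrices whose singular value vector is within a small distance of that of $E_\circ/\|E_\circ\|_{\mathrm F}$. For each $E\in\mathcal K$, the $r$ largest singular values are then positive and have Euclidean norm above $\varrho^{-1/2}$.

Apply Steps 1, 2, 3, and 2 in this order. They show that $\mathcal R(E)$ contains a matrix of norm above $\varrho^{1/2}$ whose singular values are proportional to those of $E_\circ$. Hence some finite admissible sequence maps a compact neighborhood of $E$ to matrices of norm above $\varrho^{1/2}$ in the interior of the cone over $\mathcal K$.

Finitely many of these neighborhoods cover $\mathcal K$. Concatenating the corresponding sequences gives exponential growth at their endpoints, from every nonzero point of the cone. The sequences have bounded length, and one step increases the norm by a bounded factor. The growth is therefore exponential at all times. $\square$

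**Proof of (c).** The update $\langle G,O_k\rangle O_k$ is positively homogeneous of degree one and equals $G$ when $G$ has rank one. As $k\to\infty$, it converges to $\Phi_\infty$ uniformly on compact sets of matrices of a fixed rank. Step 4 imposes only open conditions on finitely many admissible sequences over compact sets. These conditions persist for all large $k$. $\square$
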